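# Core Detouring without a Core: A 3.42-Approximation for Multicommodity Rent-or-Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time algorithm with expected approximation ratio 3.42 for the multicommodity rent-or-buy problem in undirected graphs. The best published ratio has been 5 since 2006. The algorithm samples demand pairs, connects them, and shrinks the distances between the resulting trees. It routes all pairs in the shrunken metric and then restores the original distances, buying edges where the traffic between trees is dense. The analysis extends the core detouring method of Eisenbrand, Grandoni, Rothvoß and Schäfer to a problem whose optimum has no single core, which answers one of their questions.

Related ideas give an expected 5.73-approximation for two-stage stochastic constrained forest problems with arbitrary 0–1 proper functions. This result assumes a uniform inflation factor and black-box access to the scenarios. Its expected running time is polynomial in the input size and the inflation factor.

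## 1 Introduction

We study network design problems in which a link can be paid for once, at a high price, or separately by each of its users. Think of a carrier that must move traffic between many pairs of sites. It may lease capacity by the unit, or lay its own cable and carry any amount. The cables need not form one backbone, and a route may alternate many times between owned and leased links.

This is the *multicommodity rent-or-buy problem* (MROB). The input is a connected undirected graph $G=(V,E)$ with nonnegative edge costs $c$, a parameter $M\ge1$, and pairs $j=\{s_j,s'_j\}$ with demands $d_j\ge0$. We buy a set $F\subseteq E$ at cost $Mc(F)$, and each pair rents the other edges of its route. Put $w_j=d_j/M$. After division by $M$, the objective is

$$c(F)+\sum_j w_j\,\ell_F(s_j,s'_j), \tag{1}$$

where $\ell$ is the shortest path metric of $G$ and $\ell_F$ is the distance when the edges of $F$ are free. We contract edges of cost zero and work in the complete graph on $V$ with lengths $\ell$. Replacing edges by shortest paths turns a solution there into one in $G$ at no extra cost.

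If all pairs share a vertex, we obtain the *single-sink rent-or-buy problem* (SROB). Eisenbrand, Grandoni, Rothvoß and Schäfer [6] gave a 2.92-approximation for SROB by *core detouring*: they reroute clients through the tree bought by an optimal solution. They asked whether this method gives significantly better algorithms for MROB, where no single such tree exists. They also asked whether it helps in two-stage stochastic optimization.

**Our Results.** Our algorithm for MROB has the following outline.

1. Sample pairs at random and connect them by the primal-dual Steiner forest algorithm.
2. Shrink the distances between the trees of this forest, and let every pair rent a shortest path in the new metric.
3. Undo the shrinking step by step, buying edges where the traffic between trees is dense.

Its expected ratio is $\frac{13}{4}+\frac54e^{-2}<3.42$ (Theorem 2).

We also consider two-stage stochastic problems in which a scenario is an arbitrary 0–1 proper function in the sense of Goemans and Williamson [8]. Examples are Steiner forest, $T$-join, point-to-point connection and partition into trees whose sizes are divisible by a given number. For a uniform inflation factor $\sigma$ we obtain the expected ratio 5.73, in expected time polynomial in the input size and $\sigma$ (Theorem 3). This second result uses our moat growing lemma, but not the shrinking step.

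| Problem | This paper | Previous best published |
|---|---|---|
| MROB | 3.42 | 5, Fleischer et al. [7] |
| Stochastic Steiner forest | 5.73 | large constant, Gupta and Kumar [11, 12] |
| Stochastic constrained forest | 5.73 | no constant known to us |

Table 1: Expected approximation ratios. The last two rows assume a uniform inflation factor.

The main difficulty in MROB is the traffic that passes through several bought trees. We handle it with a *restoring theorem*: shrinking all distances among $q$ trees by $\varepsilon$ can be undone at cost $\varepsilon(q-1)$, however much traffic uses these distances. In the shrunken metric, a pair can be detoured through the sampled terminals much as if they lay on one core. The optimal solution enters only at the end, in an edge-by-edge charging argument.

**Previous and Related Work.** Kumar, Gupta and Roughgarden [17] found the first constant-factor approximation for MROB. Gupta, Kumar, Pál and Roughgarden [13] introduced the sample-and-augment approach and analyzed it by strict cost shares. Becchetti et al. [4] lowered the ratio to 6.83, and Fleischer et al. [7] to 5. Grandoni and Rothvoß [9] applied core detouring to single-sink buy-at-bulk and virtual private network design. They also showed that SROB is hard to approximate within 1.278, under a standard complexity assumption [10].

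Boosted sampling for stochastic problems is due to Gupta, Pál, Ravi and Sinha [14]. For stochastic Steiner forest with correlated demands, Gupta and Kumar gave a primal-dual algorithm [11] and a sampling algorithm [12], both with large constants.

We borrow several ideas. Moat growing and its degree counting come from [1, 8]. Prescribed lifetimes appear in [13, 16], and our bound on the total dual in Section 5 extends the one that Könemann et al. [16] proved for Steiner forest. Letting moats grow longer than necessary is used in [13, 4, 2, 15]; our fast shrinking has a similar purpose. Paying for merged trees out of a sum of radii resembles the width potential of [12]. Comparing the primal-dual runs with and without one pair is central to [7]. The shrink-and-restore scheme is in the spirit of the local ratio method [3].

**Organization of Paper.** Section 2 proves the restoring theorem. Section 3 contains what we need about moat growing. Section 4 presents and analyzes the algorithm for MROB. Section 5 treats stochastic constrained forests, and Section 6 lists open questions.

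## 2 Shrinking and Restoring

Let $\delta$ be a pseudometric on $V$. A *class* of $\delta$ is a maximal set of vertices at mutual distance zero. For an edge set $F$, let $\delta(F)$ be its total length and let $\delta_F$ be the distance when $F$ is free. Define

$$\operatorname{cost}_\delta(F)=\delta(F)+\sum_j w_j\,\delta_F(s_j,s'_j).$$

For $U\subseteq V$ and $\varepsilon\ge0$, put $\delta^-(uv)=\max\{\delta(uv)-\varepsilon,0\}$ if $u,v\in U$, and $\delta^-(uv)=\delta(uv)$ otherwise. We write $\delta[U,\varepsilon]$ for the shortest path pseudometric of the lengths $\delta^-$.

**Theorem 1.** *Let $\delta'=\delta[U,\varepsilon]$, and suppose that $U$ meets $q\ge1$ classes of $\delta$. Given $F'$, we can compute in polynomial time a set $F$ with*

$$\operatorname{cost}_\delta(F)\le \operatorname{cost}_{\delta'}(F')+\varepsilon(q-1).$$

*Proof.* Replace each bought or rented edge of the given solution by a shortest $\delta^-$-path. This gives a bought set $F$ and rented sets $Q_j$ such that $F\cup Q_j$ connects pair $j$ and

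$$\delta^-(F)+\sum_j w_j\,\delta^-(Q_j)\le \operatorname{cost}_{\delta'}(F'). \tag{2}$$

Add to $F$ all edges of $\delta$-length zero. The left side of (2) equals $\sum_e y_e\delta^-(e)$, where $y_e=\mathbf 1[e\in F]+\sum_{j:e\in Q_j}w_j$.

Call an edge *short* if its ends lie in $U$ and in different classes. The short edges form a multigraph on the $q$ classes. For a partition $\mathcal P$ of these classes, let $y(\mathcal P)$ be the total $y$-value of the short edges between different parts. Choose $\mathcal P$ to minimize $y(\mathcal P)-|\mathcal P|$. This is the optimal attack problem, which Cunningham [5] solves in polynomial time.

Comparison with the partition into one part gives $y(\mathcal P)\le|\mathcal P|-1$. Comparison with refinements shows that, if we split a part into $p$ pieces, the short edges between the pieces have $y$-value at least $p-1$.

Fix a part, and let $p(x)$ be the number of components formed in it by the short edges with $\delta^-(e)\le x$. The short edges inside the part with $\delta^-(e)>x$ then have $y$-value at least $p(x)-1$. A minimum spanning tree of the part therefore has $\delta^-$-length

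$$\int_0^\infty (p(x)-1)\,dx\le\sum_{e\text{ short, inside the part}}y_e\,\delta^-(e).$$

For every part, delete its internal short edges from $F$ and from all $Q_j$, and add its minimum spanning tree to $F$. All pairs stay connected, and (2) still holds. The short edges now have total $y$-value at most $(|\mathcal P|-1)+(q-|\mathcal P|)=q-1$. Passing from $\delta^-$ to $\delta$ lengthens only short edges, each by at most $\varepsilon$. ∎

We apply the theorem repeatedly. Given *lifetimes* $\tau:V\to\mathbb R_{\ge0}$, call $v$ *alive* at time $t$ if $\tau(v)>t$. Let $A_t$ be the set of vertices alive at time $t$. Let $0=t_0<\dots<t_m$ list zero and the values of $\tau$. Starting from a pseudometric $\delta_0$, define

$$\delta_t=\delta_{t_i}\big[A_{t_i},\,4(t-t_i)\big]\qquad\text{for } t_i<t\le t_{i+1},$$

and $\delta_t=\delta_\infty=\delta_{t_m}$ for $t\ge t_m$. Distances do not increase with $t$.

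**Corollary 1.**

*(a) If $x$ and $y$ are alive throughout $[t,t')$, then $\delta_{t'}(x,y)\le\max\{\delta_t(x,y)-4(t'-t),\,0\}$.*

*(b) Let $q(t)$ be the number of classes of $\delta_0$ that meet $A_t$. We can compute in polynomial time a set $F_1$ with*

$$\operatorname{cost}_{\delta_0}(F_1)\le\sum_j w_j\,\delta_\infty(s_j,s'_j)+4\int_0^\infty q(t)\,dt .$$

*Proof.* For (a), it suffices to treat $t_i\le t<t'\le t_{i+1}$. By the triangle inequality for $\delta_{t_i}$, the distance $\delta_t(x,y)$ is attained by a path with all its vertices in $A_{t_i}$. By time $t'$, either one edge of this path has lost $4(t'-t)$, or all its edges have length zero.

For (b), start with the empty bought set in $\delta_\infty$ and apply Theorem 1 for $i=m-1,\dots,0$. Classes only grow with time, so $A_{t_i}$ meets at most $q(t_i)$ classes of $\delta_{t_i}$. ∎

## 3 Moat Growing

A *moat growing process* gives every vertex a radius $\rho_v(t)$, with $\rho_v(0)=0$. The *slack* of an edge is

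$$r_t(uv)=\max\{\ell(uv)-\rho_u(t)-\rho_v(t),\,0\}.$$

The *moats* at time $t$ are the components of the graph of edges with slack zero. Some rule declares certain moats *active*, and $\rho_v$ grows at unit speed while $v$ lies in an active moat. When moats merge, we record edges of slack zero that join them, breaking ties in a fixed order. The recorded edges form a forest $Z$, and each moat induces a subtree of $Z$.

An edge *leaves* a set if exactly one of its ends lies in it. The slack of an edge between different moats falls at a rate equal to the number of active moats that it leaves. Hence, for every edge $e$,

$$\int_0^\infty \#\{\text{active moats that } e \text{ leaves at time } t\}\,dt\le\ell(e), \tag{3}$$

with equality if $e\in Z$.

In the *timed process* with lifetimes $\tau$, a moat is active if it contains an alive vertex. For an edge set $F$, let $N_F(t)$ be the number of components of $(V,F)$ that contain a vertex alive at time $t$.

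We now use the timed process to extend a given edge set $F_0$. The *blocks* at time $t$ are the components of $F_0$ together with the edges recorded up to time $t$. A block is *alive* if it contains an alive vertex, and *dead* otherwise. Scan $Z$ in the order of recording, and keep an edge if it joins two components of $F_0$ and the edges kept so far. Then, as long as some set that is a dead block at some time is left by exactly one kept edge, delete that edge. Let $F$ consist of $F_0$ and the remaining kept edges.

**Lemma 1.**

*(a) For each time $t$ and each block $B$ at time $t$, the alive vertices of $B$ and the ends in $B$ of the edges of $F$ leaving $B$ lie in one component of $F$.*

*(b) If $n(t)$ is the number of alive blocks at time $t$, then*

$$\ell(F)+2\int_0^\infty N_F(t)\,dt\le\ell(F_0)+2\int_0^\infty n(t)\,dt .$$

*Proof.* (a) Before any deletion, the vertices in question are connected inside $B$. We show that deletions preserve this. Suppose we delete an edge $e$ inside $B$, the only kept edge leaving a block $X$ that is dead at time $t'$. Then $e$ was recorded after $t'$ and not after $t$, so $X\subseteq B$. The set $X$ contains no vertex alive at time $t$ and no end of a kept edge leaving $B$. No edge of $F_0$ leaves $X$. Thus no simple path between the vertices in question uses $e$.

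(b) At time $t$, the edges of $F\setminus F_0$ recorded after $t$ form a forest on the blocks, in which no dead block has degree one. In a component of this forest with $k\ge1$ alive blocks, the degrees of the alive blocks sum to at most $2k-2$. By (a), the alive vertices of such a component lie in one component of $F$. So there are at least $N_F(t)$ such components, and the degrees of all alive blocks sum to at most $2n(t)-2N_F(t)$. Every active moat lies in an alive block. Integrating and using equality in (3) gives the claim. ∎

## 4 Multicommodity Rent-or-Buy

A set *separates* a pair if it contains exactly one of its ends. For a multiset $R$ of pairs, the *run on $R$* is the process in which a moat is active if it separates a pair of $R$. Let $\theta_j$ be the time at which the ends of $j\in R$ enter a common moat. Let $\tau_R(v)$ be the largest $\theta_j$ over the pairs $j\in R$ with end $v$, or zero if there is none. The run on $R$ is exactly the timed process with lifetimes $\tau_R$. The *forest of $R$* is the set $F$ of Lemma 1 for this process and $F_0=\emptyset$. In this case blocks and moats coincide.

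### 4.1 Sampling and Shrinking

Let $\alpha=(1+e^{-2})/2$. The algorithm is as follows.

1. Independently for each pair $j$, put a Poisson number of copies of $j$ into $R$, with mean $\alpha w_j$.
2. Compute the run on $R$ and the forest $F$ of $R$.
3. Starting from $\delta_0=\ell_F$, compute the pseudometrics $\delta_t$ for the lifetimes $\tau_R$.
4. Compute $F_1$ as in Corollary 1(b). Buy $F$ and, for each edge of $F_1$, a shortest path between its ends with $F$ free.

Only the support of $R$ affects the output, so Step 1 needs one coin per pair. The algorithm runs in polynomial time.

Let $n(t)$ be the number of active moats at time $t$ in the run on $R$.

**Lemma 2.** *The solution costs at most*

$$\int_0^\infty\big(2n(t)+2N_F(t)\big)\,dt+\sum_j w_j\,\delta_\infty(s_j,s'_j).$$

*Proof.* The cost is at most $\ell(F)+\operatorname{cost}_{\delta_0}(F_1)$. The classes of $\delta_0$ are the components of $F$, so $q(t)=N_F(t)$ in Corollary 1(b). Add that bound to Lemma 1(b). ∎

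### 4.2 The Detouring Scheme

We bound $\delta_\infty(s_j,s'_j)$ in terms of the run on $R+j$, the multiset with one more copy of $j$. Throughout this subsection we fix $R$ and $j$, and write $s,s'$ for the ends of $j$. The pseudometrics $\delta_t$ are those computed from $R$. Moats, slacks, $Z$ and $\theta=\theta_j$ refer to the run on $R+j$. Before time $\theta$, we call the moats of $s$ and $s'$ the *end moats*.

**Lemma 3.** *If a pair of $R$ is separated by a moat at a time $t<\theta$, then its ends are alive at time $t$ with respect to $\tau_R$.*

*Proof.* We claim two things for all $t<\theta$. First, every radius is at least as large as in the run on $R$. Second, every moat other than the end moats is a moat of the run on $R$, with the same radii.

Suppose this holds at some time. Until the next merge in either run, the end moats grow at full speed, and every other moat is active in both runs or in neither. So the first claim persists, and each moat remains a union of moats of the run on $R$. The vertices of a moat that is not an end moat have never been in one. Their radii therefore agree in the two runs, which gives the second claim.

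Since the moats of the run on $R$ are finer, the pair is separated in that run as well. ∎

In any run, call a moat *solitary* if it separates exactly one element of the multiset. By Lemma 1(a), the alive vertices of an active moat lie in one tree of the forest of that multiset. We say that the moat *belongs* to this tree. A pair is *isolated* at time $t$ if its two ends lie in different solitary moats and no further active moat belongs to their tree.

Let $P(x,y)$ denote the path in $Z$ between $x$ and $y$, and put $P=P(s,s')$.

**Lemma 4.** *The forest of $R+j$ contains $P$. If $j$ is isolated at time $t<\theta$, then $P$ meets no active moat other than the end moats at time $t$, and $j$ stays isolated until $\theta$.*

*Proof.* A dead moat does not separate $j$, so $P$ leaves it an even number of times. Hence no edge of $P$ is ever deleted. By Lemma 1(a), every active moat met by $P$ belongs to the tree containing $P$, which gives the second statement.

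If $j$ is isolated at time $t$, then this tree contains no end of a pair of $R$ that is separated at time $t$. The same holds at all later times, and the last statement follows. ∎

Let $h(t)$ and $h'(t)$ be the total times before $t$ during which the moats of $s$ and $s'$, respectively, are solitary. Let $\iota$ be the total time during which $j$ is isolated.

**Lemma 5.** $\delta_\infty(s,s')\le 2h(\theta)+2h'(\theta)-2\iota$.

The idea is to follow $P$ and to visit a sampled terminal in every active moat that has one. The distance between two consecutive terminals shrinks at rate 4. This pays for the growth of their own moats and of one solitary end moat between them. When both end moats lie between them, a backlog may build up, and the proof keeps track of it.

*Proof.* Let $K$ be the moat containing $s$ and $s'$ at time $\theta$. For $x,y\in K$, let $\lambda_t(x,y)$ be the total slack of $P(x,y)$ at time $t$. Then $\lambda_0\ge\ell\ge\delta_0$ and $\lambda_\theta=0$.

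Split $[0,\theta)$ into intervals $I=[t,t')$ on which the moats do not change, and write $\Delta=t'-t$. A vertex of $K$ is *marked* in $I$ if it is an end of a pair of $R$ that is separated in $I$. We use three facts.

- The active moats in $K$ without a marked vertex are exactly the solitary end moats.
- By Lemma 3, Corollary 1(a) applies on $I$ to any two marked vertices.
- Slacks inside a moat are zero. So if $z$ lies in a moat met by $P(x,y)$, then $\lambda(x,y)=\lambda(x,z)+\lambda(z,y)$ at times $t$ and $t'$. If $x$ and $y$ lie in different active moats and $P(x,y)$ meets $m$ further active moats, then $\lambda(x,y)$ falls by $2(m+1)\Delta$ during $I$.

Let $k\in\{0,1,2\}$ be the number of solitary end moats in $I$. Call $I$ *bridged* if $P$ meets an active moat other than the end moats. Define the backlog by $b(0)=0$ and

$$b(t')=\begin{cases}0&\text{if } I \text{ is bridged},\\ \max\{b(t)+2(k-1)\Delta,\ 0\}&\text{otherwise.}\end{cases}$$

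We prove the following for each interval $I$ and for $u\in\{t,t'\}$. Moats and marks are those of $I$.

1. For marked $x,y$, we have $\delta_u(x,y)\le\lambda_u(x,y)+b(u)$. The term $b(u)$ may be dropped unless $P(x,y)$ meets both end moats.
2. If $x$ is marked and $P(s,x)$ avoids the moat of $s'$, then $\delta_u(s,x)\le\lambda_u(s,x)+2h(u)$. The symmetric statement holds for $s'$.
3. $\delta_u(s,s')\le\lambda_u(s,s')+2h(u)+2h'(u)-b(u)$.

These statements hold at time 0. They pass from the end of one interval to the start of the next, because marks only disappear and end moats only grow. It remains to pass from $t$ to $t'$.

*Statement 1.* If $x$ and $y$ lie in one moat, then $\delta_t(x,y)=0$ already. Otherwise pick one marked vertex in each moat on $P(x,y)$ that has one. This gives $x=x_0,x_1,\dots,x_p=y$ in path order. The only active moats strictly between consecutive vertices $x_i,x_{i+1}$ are solitary end moats.

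Suppose $P(x_i,x_{i+1})$ does not meet both end moats. Then $\lambda(x_i,x_{i+1})$ falls by at most $4\Delta$, so

$$\delta_{t'}(x_i,x_{i+1})\le\max\{\lambda_t(x_i,x_{i+1})-4\Delta,\ 0\}\le\lambda_{t'}(x_i,x_{i+1}).$$

At most one of these paths meets both end moats, and then so does $P(x,y)$. Such a path contains the part of $P$ between the end moats, so $I$ is not bridged. Its slack falls by $(2+2k)\Delta$. Hence

$$\delta_{t'}(x_i,x_{i+1})\le\max\{\lambda_t(x_i,x_{i+1})+b(t)-4\Delta,\ 0\}\le\lambda_{t'}(x_i,x_{i+1})+b(t').$$

Summing over $i$ proves Statement 1.

*Statement 2.* Pick a marked vertex $z$ in the first moat on $P(s,x)$ that has one. If this is the moat of $s$, then $\lambda(s,z)=0$ at both times. Otherwise the moat of $s$ is solitary and no active moat lies in between. Then $\lambda(s,z)$ falls by $2\Delta$, while $2h$ grows by $2\Delta$. In both cases Statement 2 for $z$ persists. Now add Statement 1 for $z$ and $x$, which has no backlog term.

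*Statement 3.* If $I$ is bridged, pick a marked vertex $z$ in a third active moat on $P$. Add Statement 2 for $(s,z)$ and for $(s',z)$.

If $I$ is not bridged, then $\lambda(s,s')$ falls by $2\Delta$ and $2h+2h'$ grows by $2k\Delta$. If $b(t')=b(t)+2(k-1)\Delta$, the right side of Statement 3 is unchanged, and we are done. Otherwise $k=0$ and $b(t')=0$. Pick marked vertices $x$ and $y$ in the moats of $s$ and $s'$. Add Statement 2 for $(s,x)$ and $(s',y)$ to Statement 1 for $(x,y)$.

This completes the induction. At time $\theta$ we get $\delta_\infty(s,s')\le2h(\theta)+2h'(\theta)-b(\theta)$. By Lemma 4, $j$ is isolated during a final period of length $\iota$. Every interval in this period is unbridged and has $k=2$. Hence $b(\theta)\ge2\iota$. ∎

### 4.3 Charging to the Optimum

We return to the run on the random multiset $R$. Let $n_1(t)$ be the number of solitary moats and $n_0(t)$ the number of isolated pairs at time $t$.

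We use the Mecke formula [18, Theorem 4.1]. If $R$ is a Poisson multiset with intensity $\mu$ and $\varphi\ge0$, then

$$\int \mathbf E[\varphi(R+j,j)]\,d\mu(j)=\mathbf E\Big[\sum_{j\in R}\varphi(R,j)\Big]. \tag{4}$$

Put $\gamma=\frac54+\frac1\alpha$, and note that $\gamma>3$.

**Lemma 6.** *The expected cost of the solution is at most*

$$\gamma\,\mathbf E\int_0^\infty\big(n(t)+n_1(t)\big)\,dt .$$

*Proof.* Apply (4) to the bound of Lemma 5. Each solitary moat is counted for exactly one element of $R$, so

$$\sum_j w_j\,\mathbf E[\delta_\infty(s_j,s'_j)]\le\frac2\alpha\,\mathbf E\int_0^\infty\big(n_1(t)-n_0(t)\big)\,dt .$$

By Lemma 2, it suffices to show at every time that

$$2n+2N_F+\tfrac2\alpha(n_1-n_0)\le\gamma(n+n_1).$$

We check this for each tree of $F$ that has an alive vertex. Suppose that $p$ solitary moats and $q$ other active moats belong to the tree. For this tree, the right side minus the left side equals

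$$\frac p2+(\gamma-2)q-2+\frac2\alpha\cdot\mathbf 1[p=2,\ q=0].$$

This is nonnegative if $q\ge2$. For the other cases, recall from Lemma 4 that both ends of a sampled pair lie in the same tree.

If $q=1$, the one non-solitary moat separates at least two elements of $R$. Their other ends lie in distinct solitary moats, so $p\ge2$. If $q=0$, the solitary moats are matched by pairs, so $p\ge4$ or $p=2$. In every case the expression is nonnegative. ∎

We can now prove the main result.

**Theorem 2.** *The algorithm is an expected $\left(\frac{13}4+\frac54e^{-2}\right)$-approximation for MROB. In particular, its ratio is less than 3.42.*

*Proof.* Fix an optimal solution, and let $P_j^*$ be the simple path along which it routes pair $j$. Put $W_e=\sum_{j:e\in P^*_j}w_j$. Each edge is either bought or rented by all its users, so

$$\mathrm{OPT}\ge\sum_e\ell(e)\min\{1,W_e\}.$$

Let $X_e$ be the number of elements $j\in R$ with $e\in P_j^*$. This variable is Poisson with mean $\alpha W_e$. Define $g(0)=0$, $g(1)=2$, and $g(x)=1$ for $x\ge2$.

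Consider the sum of $g(X_e)$ over the edges leaving an active moat $B$. Since $B$ separates a sampled pair, some edge with $X_e\ge1$ leaves it, and the sum is at least 1.

If $B$ is solitary, we claim that the sum is at least 2. This is clear if two edges with $X_e\ge1$ leave $B$. Suppose there is only one such edge $e$. Then every sampled path through $e$ crosses the boundary of $B$ exactly once, so $B$ separates its pair. Since $B$ is solitary, $X_e=1$, and $g(X_e)=2$.

Summing over the active moats and using (3), we obtain

$$\int_0^\infty\big(n(t)+n_1(t)\big)\,dt\le\sum_e\ell(e)\,g(X_e).$$

With $x=\alpha W_e$, we have

$$\mathbf E[g(X_e)]=1-e^{-x}+xe^{-x}\le\min\{2x,\ 1+e^{-2}\}=2\alpha\min\{W_e,1\}.$$

By Lemma 6, the expected cost is at most $2\alpha\gamma\cdot\mathrm{OPT}$. Finally, $2\alpha\gamma=2+\frac52\alpha=\frac{13}4+\frac54e^{-2}$. ∎

The ratio is below 3.4192. The margin to 3.42 absorbs the rounding of the sampling probabilities to polynomially many bits.

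## 5 Extensions

A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Call $S$ a *zero set* if $f(S)=0$. An edge set *covers* $f$ if all its components are zero sets.

In the *two-stage stochastic constrained forest problem*, we can sample from a distribution on proper functions, each given by an evaluation oracle. We first buy edges at their lengths. Then a function $f$ is drawn, and we buy further edges at $\sigma\ge1$ times their lengths so that $f$ is covered. The goal is to minimize the expected total cost.

The axioms imply that if $A\subseteq B$ are zero sets, then so is $B\setminus A$. This has the following consequence.

(†) *If an edge set covers $f$ and $e$ is its only edge leaving a zero set $B$, then it still covers $f$ without $e$.*

Indeed, let $C$ be the component containing $e$. The set $C\cap B$ arises from $B$ by removing other components. So $C\cap B$ is a zero set, and therefore $C\setminus B$ is one too.

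### 5.1 Lifetimes for Proper Functions

The *own run* of $f$ is the process in which a moat $B$ is active if $f(B)=1$. Let $\tau_f(v)$ be the first time at which the moat of $v$ is inactive in this run. An active union of moats has an active part. So every active moat contains a vertex that has always been active, and the own run is the timed process for $\tau_f$.

For a multiset $R$ of proper functions, the *joint run* is the timed process for $\tau_R=\max_{f\in R}\tau_f$. Let $D(R)$ be the integral over time of its number of active moats. By induction over time, larger lifetimes give larger radii and coarser moats. So for each $f\in R$, every joint moat is a union of own moats of $f$.

**Lemma 7.** *If $H$ covers every $f\in R$, then $D(R)\le\ell(H)$.*

*Proof.* Fix a time. Write $r$ for the slack in the joint run and $r_f\ge r$ for the slack in the own run of $f$. A *group* is a component of the graph formed by $H$ and the joint moats. For a group $\Gamma$, let $H_\Gamma$ be the set of edges of $H$ inside it. Let $D_\Gamma$ be the part of $D(R)$ accumulated so far by moats inside $\Gamma$.

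Call $A\subseteq H_\Gamma$ *sufficient* for $f$ if $A$ and the own moats of $f$ divide $\Gamma$ into components that are all zero sets. The set $H_\Gamma$ is sufficient. Define

$$\Pi_f(\Gamma)=\min_{A\text{ sufficient}}\Big(r(H_\Gamma\setminus A)+\tfrac12r(A)+\tfrac12r_f(A)\Big).$$

We show that $D_\Gamma+\Pi_f(\Gamma)\le\ell(H_\Gamma)$ at all times, for all groups $\Gamma$ and all $f\in R$. Summing over the final groups then proves the lemma.

The inequality holds at time 0. It is preserved when moats or groups merge, because sufficient sets stay sufficient and their unions are sufficient for a merged group. Now take an interval without merges, and let $A$ be an inclusion-minimal minimizer at its start. Since $r_f\ge r$, no proper subset of $A$ is sufficient.

Every active own moat in $\Gamma$ is left by an edge of $A$. So each active joint moat $B\subseteq\Gamma$ contributes to the rate of decrease of the expression for $A$ at least the following amounts:

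- 1 for each edge of $H_\Gamma\setminus A$ leaving $B$;
- $\frac12$ for each edge of $A$ leaving $B$;
- $\frac12$ for each active own moat inside $B$.

We check that the total for $B$ is at least 1, with one exception.

If $f(B)=1$, then an edge of $A$ leaves $B$, and $B$ contains an active own moat. If $f(B)=0$ and $B$ contains an active own moat, then it contains two, because a difference of nested zero sets is a zero set. If $B$ contains no active own moat, then $f(B)=0$. By (†) and minimality, the number of edges of $A$ leaving $B$ is then not one. So the total is at least 1 unless no edge of $H$ leaves $B$.

In this exceptional case $\Gamma=B$ and the empty set is sufficient for $f$. Since $B$ is active, it contains an active own moat of some other $f'\in R$, and for $f'$ the inequality is preserved. It follows for $f$, because $\Pi_f(\Gamma)=r(H_\Gamma)\le\Pi_{f'}(\Gamma)$. ∎

For an edge set $F$, define

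$$\Psi_R(F)=\ell(F)+2\int_0^\infty N_F(t)\,dt,$$

where $N_F$ refers to the lifetimes $\tau_R$. Let $\chi(R,f)$ be the integral over time of the number of moats, in the joint run on $R+f$, that contain a vertex alive for $\tau_f$ and none alive for $\tau_R$.

**Lemma 8.** *Given $F_0$, $R$ and $f$, we can compute in polynomial time a set $F\supseteq F_0$ that covers $f$ and satisfies*

$$\Psi_{R+f}(F)\le\Psi_R(F_0)+2\chi(R,f).$$

*Proof.* Apply Lemma 1 with the lifetimes $\tau_{R+f}$. An alive block contains either a moat counted by $\chi(R,f)$ or a component of $F_0$ with a vertex alive for $\tau_R$. So Lemma 1(b) gives the inequality.

The final blocks and all dead blocks are unions of inactive own moats of $f$, and hence zero sets. Thus $f$ is covered before the deletions, and by (†) also after them. ∎

### 5.2 Stochastic Constrained Forests

Let $a=\frac45$. We sample as in boosted sampling [14], and then continue for a random period.

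1. Let sampled scenarios arrive as a Poisson process of rate $\sigma$, and let $R_x$ be the multiset of arrivals up to time $x$.
2. Let $F_a$ be the set given by Lemma 1 for $F_0=\emptyset$ and the lifetimes $\tau_{R_a}$. At each arrival after time $a$, extend the current set by Lemma 8. Let $F_x$ be the set at time $x$.
3. Choose $x\in[a,a+1]$ independently, with density $e^{x-a}/(e-1)$, and buy $F_x$ in the first stage.
4. In the second stage, apply Lemma 8 to $F_x$, $R_x$ and the actual scenario.

**Theorem 3.** *This is an expected 5.73-approximation for the two-stage stochastic constrained forest problem with uniform inflation factor $\sigma$. Its expected running time is polynomial in the input size and $\sigma$.*

*Proof.* The algorithm draws fewer than $2\sigma$ samples in expectation, which gives the running time. Let $S^*$ and $C^*$ be the first-stage cost and the expected second-stage cost of an optimal solution.

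The optimal first-stage edges, together with the optimal second-stage edges of all $f\in R_x$, cover every $f\in R_x$. By Lemma 7,

$$\mathbf E[D(R_x)]\le S^*+xC^*.$$

An active moat is counted by $\chi(R_x-f,f)$ for at most one $f\in R_x$. So for an independent scenario $f$, formula (4) gives

$$\sigma x\,\mathbf E[\chi(R_x,f)]\le\mathbf E[D(R_x)]\le S^*+xC^*.$$

Put $y(x)=\mathbf E[\ell(F_x)]$. By Lemma 1(b), we have $\Psi_{R_a}(F_a)\le2D(R_a)$. Lemma 8 then yields

$$y(a+1)\le2(S^*+aC^*)+2\int_a^{a+1}\Big(\frac{S^*}{x}+C^*\Big)dx=2\Big(1+\ln\frac94\Big)S^*+\frac{18}5C^* .$$

The second stage treats the actual scenario exactly as a new arrival, and arrivals have rate $\sigma$. If we stop at time $x$, the expected second-stage cost is therefore $y'(x)$. The expected total cost is

$$\int_a^{a+1}\frac{e^{x-a}}{e-1}\big(y(x)+y'(x)\big)\,dx=\frac{e\,y(a+1)-y(a)}{e-1}\le\frac{y(a+1)}{1-1/e}\le5.73\,(S^*+C^*).\qquad∎$$

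## 6 Conclusions

We showed that the lack of a single core can be repaired by shrinking the metric between the sampled trees, at a price that does not depend on the traffic. This lowers the published ratio for MROB from 5 to 3.42. Accounting for trees by their lifetimes also gives one constant for all stochastic constrained forest problems with proper functions and uniform inflation.

We do not show that either ratio is tight, and a wide gap remains to the lower bound of [10]. Lemma 5 uses shrinking at rate 4, whereas moats approach each other at rate 2. If the same bound could be had at the price of rate 2, the argument of Section 4.3 would give $3+e^{-2}$. It is open whether MROB admits a ratio below 3, and whether our algorithm can be derandomized without loss.

Lemma 5 is also specific to scenarios that consist of one pair. A version for scenarios with many pairs could bring the ratio for stochastic Steiner forest close to that for MROB.

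## References

[1] A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24, 1995.

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. Breaking a long-standing barrier: 2−ε approximation for Steiner forest. *FOCS*, 2025.

[3] R. Bar-Yehuda. One for the price of two: a unified approach for approximating covering problems. *Algorithmica* 27, 2000.

[4] L. Becchetti, J. Könemann, S. Leonardi, M. Pál. Sharing the cost more efficiently: improved approximation for multicommodity rent-or-buy. *SODA*, 2005.

[5] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM* 32, 1985.

[6] F. Eisenbrand, F. Grandoni, T. Rothvoß, G. Schäfer. Approximating connected facility location problems via random facility sampling and core detouring. *SODA*, 2008.

[7] L. Fleischer, J. Könemann, S. Leonardi, G. Schäfer. Simple cost sharing schemes for multicommodity rent-or-buy and stochastic Steiner tree. *STOC*, 2006.

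[8] M. X. Goemans, D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.

[9] F. Grandoni, T. Rothvoß. Network design via core detouring for problems without a core. *ICALP*, 2010.

[10] F. Grandoni, T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. *IPCO*, 2011.

[11] A. Gupta, A. Kumar. A constant-factor approximation for stochastic Steiner forest. *STOC*, 2009.

[12] A. Gupta, A. Kumar. Greedy algorithms for Steiner forest. *STOC*, 2015. arXiv:1412.7693.

[13] A. Gupta, A. Kumar, M. Pál, T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. *J. ACM* 54, 2007.

[14] A. Gupta, M. Pál, R. Ravi, A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. *STOC*, 2004.

[15] A. Gupta, V. Traub. Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460, 2025.

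[16] J. Könemann, S. Leonardi, G. Schäfer, S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.* 37, 2008.

[17] A. Kumar, A. Gupta, T. Roughgarden. A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. *FOCS*, 2002.

[18] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
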